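# Adaptive Secant Regression for the Inner Problem of Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The inner loop of *Adaptive Bilevel Optimization* weights gradients by their inverse squared norms and needs one constant, the strong convexity modulus. We observe that this loop fits an affine model with a frozen slope to all past gradients, by least squares in relative error, and then queries the zero of the model. We study what happens when the slope is fitted too. The resulting secant method uses no problem constant, function value or line search. If some slope in the chosen family has relative error $\rho<1$, the method converges globally at rate $\rho^t$, up to a polynomial factor. In particular, it attains the optimal linear rate under the restricted secant inequality without knowing either constant. With $\nu$ unknown columns and condition number of order $K$, it reaches residual $\epsilon$ in $(1+o(1))\log(K^{\nu+1}/\epsilon)/\log(1/\rho)$ queries. We prove that no deterministic method improves this leading term.

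## 1 Introduction

We consider the inner level of the bilevel problem

$$\min_{x\in\mathcal X} f(x;y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d} g(x;y). \tag{BiOpt}$$

The method of Anonymous (n.d.), which we call ABO, treats (BiOpt) without the Lipschitz constants of either level. Its inner loop, due to Levy (2017), still takes the strong convexity modulus of $g$ as an input. This input matters: we show that overestimating it by more than a factor of two makes the convergence polynomial.

The modulus turns out to be the slope in a regression that the loop solves implicitly. This suggests a question:

*Can that regression also fit the slope, or an entire matrix of slopes, and how many queries does this cost?*

We show that it can, and we determine the worst-case cost to leading order.

**Related work on adaptive and secant methods.** Levy (2017) proves linear convergence of the averaged iterate when the modulus is known. Malitsky & Mishchenko (2020) need no constants, but use convexity and lose a constant factor in the exponent. Under the restricted secant inequality and an upper error bound, Guille-Escuret et al. (2022) determine the optimal rate and attain it with both constants known.

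Among methods that learn a preconditioner, Kunstner et al. (2023) match the best diagonal one up to a factor of order $\sqrt d$ in the exponent. Gao et al. (2024) match the best fixed one with regret $\mathcal O(\sqrt t)$, which costs a factor $e^{\mathcal O(\sqrt t)}$ in the error. Our overhead is polynomial in $t$. Their guarantees concern smooth convex functions and mainly use the preconditioned condition number as the benchmark, whereas ours is the contraction factor in (2). Jiang et al. (2023) obtain global superlinear rates by combining online learning with a line search.

The secant steps of Barzilai & Borwein (1988) can cycle on strongly convex functions (Burdakov et al., 2019) and are usually safeguarded (Ou & Themelis, 2024). For the global behavior of Anderson acceleration, see Quartz et al. (2026). Closest in form to our method are the weighted least-squares secant updates of Vanderbilt & Louie (1984), Johnson (1988) and Bierlaire et al. (2007). Johnson already proposed weighting by inverse residual norms. We know of no global rate for those updates.

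**Contributions.**

- We give a secant method that converges globally at the rate of the best slope in any closed convex family of matrices.
- We prove a lower bound that matches its leading query complexity, including the cost of learning the slope.
- For uniformly invertible families, we show that the last iterate attains the best local rate. This rate is superlinear if the family contains the Jacobian at the solution.

## 2 Problem setup and preliminaries

Fix $x$ and write $G(y)=\nabla_y g(x;y)$. Our results apply to any vector field $G:\mathbb R^d\to\mathbb R^d$ satisfying the assumption below. Vector norms are Euclidean, and matrix norms are operator norms. The user chooses a closed convex set $\mathcal B$ of $d\times d$ matrices.

**Assumption 1.** There are a point $y^*$, an invertible $B_*\in\mathcal B$ and $\rho\in(0,1)$ such that

$$\|G(y)-B_*(y-y^*)\|\le\rho\|G(y)\|\qquad\text{for all }y.$$

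The triangle inequality gives

$$(1-\rho)\|G(y)\|\le\|B_*(y-y^*)\|\le 2\|G(y)\|, \tag{1}$$

so $y^*$ is the only zero of $G$. Expanding squares shows that Assumption 1 is equivalent to

$$\|B_*(y-y^*)-(1-\rho^2)G(y)\|\le\rho\|B_*(y-y^*)\|. \tag{2}$$

Thus the tuned iteration $y\mapsto y-(1-\rho^2)B_*^{-1}G(y)$ contracts toward $y^*$ by the factor $\rho$ in the norm $\|B_*\cdot\|$. We compete with this iteration. Three examples follow, with $0<\mu<L$.

**(a) Strongly convex objectives.** Let $\mu I\preceq\nabla^2_{yy}g\preceq LI$. Then $G(y)=A(y-y^*)$ for an averaged Hessian $A$, and $G(y)-H(y-y^*)=(I-HA^{-1})G(y)$. For $0<H<2\mu$, the assumption holds with $B_*=HI$ and $\rho=\max\{|1-H/\mu|,|1-H/L|\}$. The choice $H=2\mu L/(\mu+L)$ gives $\rho=(L-\mu)/(L+\mu)$.

**(b) Restricted secant inequality.** Let $\langle G(y),y-y^*\rangle\ge\mu\|y-y^*\|^2$ and $\|G(y)\|\le L\|y-y^*\|$. Expanding the square gives the assumption with $B_*=\mu I$ and $\rho^2=1-\mu^2/L^2$.

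**(c) Perturbed linear systems.** Let $\|G(y)-A(y-y^*)\|\le\rho\|A(y-y^*)\|$ for an invertible $A$. By (2), the assumption holds with $B_*=(1-\rho^2)A$, however ill-conditioned $A$ is.

**The oracle model.** A query $y_s$ returns only $v_s=G(y_s)$. If $v_s=0$, the method stops at the solution, so we assume $v_s\ne0$. We write

$$w_s=\|v_s\|^{-2},\qquad W_t=\sum_{s\le t}w_s,\qquad \bar y_t=\frac1{W_t}\sum_{s\le t}w_sy_s,\qquad \bar v_t=\frac1{W_t}\sum_{s\le t}w_sv_s.$$

## 3 The Fixed-Slope Method

Given $H>0$, the inner loop of ABO is

$$y_{t+1}=y_t-\frac{w_t}{HW_t}\,v_t. \tag{3}$$

The pseudocode of ABO accumulates $\|v_s\|^2$. We follow its Appendix D and Levy (2017), which both accumulate $\|v_s\|^{-2}$.

By induction, $y_{t+1}=\bar y_t-\bar v_t/H$. Hence $y_{t+1}$ is the minimizer over $c$ of

$$\sum_{s\le t}\frac{\|v_s-H(y_s-c)\|^2}{\|v_s\|^2}.$$

So the loop queries the zero of the best affine model with slope $H$.

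**Convergence guarantees of the fixed-slope method.** The regression view gives a last-iterate bound with no overhead. It also shows how much error in $H$ the loop tolerates.

**Proposition 1.** *The iterates of (3) satisfy the following.*

1. *If Assumption 1 holds with $B_*=HI$, then $\|y_{t+1}-y^*\|\le\rho^t\|v_1\|/H$ for all $t\ge1$.*
2. *If $G(y)=\mu y$ on $\mathbb R$, $y_1>0$ and $H>2\mu$, then $\bar y_t\ge y_t=\Theta\big(t^{-\mu/(H-2\mu)}\big)$.*

**Limitation of the fixed-slope method.** Gradient descent needs a step-size below $2/L$. Proposition 1 shows that (3) replaces this requirement by $H<2\mu$. A cautious choice $H\le\mu$ gives the rate $1-H/L$, which deteriorates as $H$ decreases. One constant therefore still has to be tuned.

## 4 Adaptive Secant Regression

We now fit the slope over $\mathcal B$. The cost of doing so depends on the following quantity.

**Definition 1.** The family $\mathcal B$ has *width* at most $\nu$ if there is a $\nu$-dimensional linear space $\mathcal T$ of $n\times d$ matrices such that every difference of two members of $\mathcal B$ is a vertical stack of members of $\mathcal T$.

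Taking $n=d$ shows that the width is at most the dimension of $\mathcal B$. Thus a singleton has width $0$, and the multiples of $I$ have width $1$. Taking $n=1$ shows that a family with $\nu$ unknown columns has width at most $\nu$. In particular, the width never exceeds $d$.

**Starting points.** We start from points $y_1,\dots,y_m$, with arithmetic mean $y^\circ$, such that for some $\sigma>0$

$$\sum_{s\le m}\|T(y_s-y^\circ)\|^2\ge\sigma^2\|T\|^2\qquad\text{for all }T\in\mathcal T. \tag{4}$$

At most $\nu+1$ points are needed: each new point can be chosen to shrink the space of those $T$ that annihilate every $y_s-y_1$. For scalar slopes, any two distinct points suffice.

**The regression.** After eliminating the intercept, the loss and its quadratic part are

$$F_t(B)=\sum_{s\le t}w_s\|v_s-\bar v_t-B(y_s-\bar y_t)\|^2,\qquad V_t(E)=\sum_{s\le t}w_s\|E(y_s-\bar y_t)\|^2.$$

For $t\ge m$, condition (4) makes $V_t$ positive definite on stacks of members of $\mathcal T$. So $F_t$ has a unique minimizer on $\mathcal B$.

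> **Algorithm 1: Adaptive Secant Regression**
>
> **Input:** a family $\mathcal B$, points $y_1,\dots,y_m$, and any tolerance $\delta\in(0,1]$.
>
> Query $y_1,\dots,y_m$. For $t=m,m+1,\dots$:
>
> 1. Compute $\hat B_t=\arg\min_{B\in\mathcal B}F_t(B)$.
> 2. If $\hat B_t$ is invertible, set $B_t=\hat B_t$. Otherwise take any invertible $B_t\in\mathcal B$ with $V_t(B_t-\hat B_t)^{1/2}\le\delta_t:=2^{-t-1}\delta$.
> 3. Query $y_{t+1}=\bar y_t-B_t^{-1}\bar v_t$.

Step 2 is always possible. Along the segment from $\hat B_t$ to an invertible member of $\mathcal B$, the determinant is a nonzero polynomial. The tolerance needs no tuning, since our bounds only improve as it decreases.

For $\mathcal B=\{HI\}$ and $m=1$, the algorithm is (3). For scalar or diagonal slopes, running sums implement each iteration in $\mathcal O(d)$ operations.

## 5 Results

Let $\mathcal B$ have width at most $\nu$, and put

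$$\Gamma=\max_{s\le m}\|v_s\|,\qquad \chi=\frac{2\|B_*^{-1}\|\,\Gamma}{\sigma},\qquad M_t=\sqrt{t/W_t}.$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $t>m$,*

$$M_t\le e^{(m+\delta/\rho^2)/2}\;\Gamma\,\chi^\nu\,t^{(\nu+1)/2}\,\rho^{\,t-m}.$$

*Moreover,*

$$\min_{s\le t}\|v_s\|\le M_t,\qquad\|B_*(\bar y_t-y^*)\|\le2M_t,\qquad \|y_{t+1}-y^*\|\le\big(2\|B_*^{-1}\|+\|B_t^{-1}\|\big)M_t.$$

The theorem holds for all admissible pairs $(B_*,\rho)$ at once.

The proof rests on one observation. At each new query the current model predicts zero, so its relative error is exactly $1$. The model with slope $B_*$ and zero $y^*$ has relative error at most $\rho$. Least squares can keep losing by this margin only if the weights grow exponentially, and large weights mean small gradients.

To state this precisely, let $S_t=F_t(\hat B_t)$. Let $D_t$ be the determinant of the form $V_t$ on $\mathcal T$ in a fixed basis, with $D_t=1$ if $\nu=0$.

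**Lemma 1.** *For every $t>m$,*

$$S_t-S_{t-1}\ge\frac{W_{t-1}D_{t-1}}{W_tD_t}-2\delta_{t-1}.$$

*The last term can be dropped if $B_{t-1}=\hat B_{t-1}$.*

For scalar slopes we obtain an inner loop with no problem constants.

**Corollary 1.** *In example (a), take $\mathcal B=\mathbb RI$ and any $y_1\ne y_2$. Then no fitted slope is singular, and for $t\ge3$,*

$$\|y_{t+1}-y^*\|\le\frac{2e\,\|v_1\|\|v_2\|}{\mu^2\|y_2-y_1\|}\;t\left(\frac{L-\mu}{L+\mu}\right)^{t-2}.$$

Up to the factor $t$, this is the rate of optimally tuned constant-step gradient descent.

In (BiOpt), suppose that $\mathcal X$ is compact, $\nabla_yg$ is continuous, and $\mu,L$ are uniform in $x$. With fixed starting points, the prefactor is then bounded in $x$. Inner loops of length $t_k=2+\lceil k^{1/4}\rceil$ therefore have summable errors, without using the modulus. Summability is what the outer analysis of ABO asks of its inner loop.

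Accelerated methods are faster than Corollary 1 in example (a). In example (b), acceleration is impossible. For every deterministic first-order method, some gradient field in that class forces $\|y_{t+1}-y^*\|\ge\rho^t\|y_1-y^*\|$ for all $t\le d-1$ (Guille-Escuret et al., 2022, Theorem 2). Theorem 1 with scalar slopes gives $\mathcal O(t\rho^t)$ there, without knowing $\mu$ or $L$.

We next show that the factor $\chi^\nu$ is unavoidable. For $K\ge1$ and $\nu\ge1$, let $\mathcal B_{\nu,K}$ consist of the matrices whose last $d-\nu$ columns are those of $KI$. Let $\mathcal P$ be the class of continuous fields that satisfy Assumption 1 for the given $\rho$ with

$$B_*\in\mathcal B_{\nu,K},\qquad\|B_*\|\le2K,\qquad\|B_*^{-1}\|\le3,\qquad\|y^*\|\le2.$$

**Theorem 2.** *Let $t\ge1$ and $d\ge t+2\nu+2$. Consider any deterministic method that knows $\nu,K,\rho$, makes $t$ queries and outputs $\hat y$. There is a field $G\in\mathcal P$ for which*

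$$\|G(\hat y)\|\ge\frac19\min\left\{1,\;K^{\nu+1}\rho^{\,t}\Big(\frac{\rho}{2\sqrt t}\Big)^{\nu}\right\}.$$

**Corollary 2.** *Fix $\nu$ and $\rho$. Let $0<\epsilon<1/9$ and $X=\log(K^{\nu+1}/\epsilon)$. The least number of queries with which a deterministic method can guarantee $\|G(\hat y)\|\le\epsilon$ on $\mathcal P$, in every dimension, is*

$$\frac{\log(K/\epsilon)+\nu\log K}{\log(1/\rho)}+\mathcal O_{\nu,\rho}(\log X).$$

*Algorithm 1 attains this bound.*

When $B_*$ is known, the tuned iteration needs at most $\log(K/\epsilon)/\log(1/\rho)+\mathcal O_\rho(1)$ queries. Each unknown column thus costs $\log K/\log(1/\rho)$ further queries, to leading order.

Our last result shows that the method also adapts to the behavior of $G$ near its zero.

**Theorem 3.** *Suppose that Assumption 1 holds, that the members of $\mathcal B$ have uniformly bounded inverses, and that $G$ is differentiable at $y^*$ with Jacobian $J$. Then $J$ is invertible and*

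$$\limsup_{t\to\infty}\|y_t-y^*\|^{1/t}\le\inf_{B\in\mathcal B}\|I-BJ^{-1}\|.$$

In example (a), one may take all symmetric $B\succeq hI$, for any $0<h\le\mu$. The convergence is then global and R-superlinear.

## 6 Conclusion

The inverse squared gradient weights of ABO define a regression that can also fit the inner loop's remaining constant, or a whole preconditioner. The resulting method keeps the tuned linear rate, and its worst-case cost of learning is optimal to leading order.

The lower bound concerns deterministic methods, general vector fields and one family of each width. Other families may be cheaper to learn. The best power of $t$ in Theorem 1 is open. Our analysis assumes exact arithmetic, and we report no experiments.

## References

Anonymous. Adaptive bilevel optimization. Manuscript under review, n.d.

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

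J. Barzilai and J. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8, 1988.

M. Bierlaire, F. Crittin, and M. Thémans. A multi-iterate method to solve systems of nonlinear equations. *European J. Oper. Res.*, 183, 2007.

O. Burdakov, Y.-H. Dai, and N. Huang. Stabilized Barzilai–Borwein method. *J. Comput. Math.*, 37, 2019.

W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.

C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.

R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*, 2023.

D. D. Johnson. Modified Broyden's method for accelerating convergence in self-consistent calculations. *Phys. Rev. B*, 38, 1988.

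F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.

K. Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. *NIPS*, 2017.

Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

H. Ou and A. Themelis. Safeguarding adaptive methods: global convergence of Barzilai–Borwein and other stepsize choices. arXiv:2404.09617, 2024.

T. Quartz, J. Liu, and H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.

D. Vanderbilt and S. G. Louie. Total energies of diamond (111) surface reconstructions by a linear combination of atomic orbitals method. *Phys. Rev. B*, 30, 1984.

## A Analysis of the inner loop

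Determinant potentials are standard in online regression (Azoury & Warmuth, 2001). Jiang et al. (2023) and Gao et al. (2024) also turn cumulative losses into convergence rates.

We use two identities for weighted variances. For vectors $a_s$ with weighted mean $\bar a_t$, let $\operatorname{Var}_t=\sum_{s\le t}w_s\|a_s-\bar a_t\|^2$ and $\omega_t=w_tW_{t-1}/W_t$. Then

$$\sum_{s\le t}w_s\|a_s-c\|^2=\operatorname{Var}_t+W_t\|\bar a_t-c\|^2,\qquad \operatorname{Var}_t=\operatorname{Var}_{t-1}+\omega_t\|a_t-\bar a_{t-1}\|^2. \tag{A.1}$$

Put $\rho_s(B)=\|v_s-B(y_s-y^*)\|/\|v_s\|$. The first identity gives

$$\sum_{s\le t}\rho_s(B)^2=F_t(B)+W_t\|\bar v_t-B(\bar y_t-y^*)\|^2. \tag{A.2}$$

**Proof of Lemma 1.** Let $u=y_t-\bar y_{t-1}$. The update rule says that $\bar v_{t-1}=-B_{t-1}u$. By (A.1),

$$F_t(B)=F_{t-1}(B)+\omega_t\|v_t-(B-B_{t-1})u\|^2,\qquad V_t(E)=V_{t-1}(E)+\omega_t\|Eu\|^2.$$

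First-order optimality of $\hat B_{t-1}$ on the convex set $\mathcal B$ gives

$$F_{t-1}(B)\ge S_{t-1}+V_{t-1}(B-\hat B_{t-1})\qquad\text{for all }B\in\mathcal B.$$

Take $B=\hat B_t$ and set $E=\hat B_t-B_{t-1}$. Then

$$S_t-S_{t-1}\ge V_{t-1}(\hat B_t-\hat B_{t-1})+\omega_t\|v_t-Eu\|^2.$$

Define $Q=V_{t-1}(E)+\omega_t\|v_t-Eu\|^2$. Since $V_{t-1}^{1/2}$ is a seminorm, the triangle inequality yields

$$\sqrt Q\le\sqrt{S_t-S_{t-1}}+\delta_{t-1}. \tag{A.3}$$

Let $\lambda=D_t/D_{t-1}$. On $\mathcal T$, the eigenvalues of $V_t$ relative to $V_{t-1}$ are at least $1$ and have product $\lambda$. Hence $V_t\le\lambda V_{t-1}$ on $\mathcal T$. Summing over the blocks of $E$ gives

$$\omega_t\|Eu\|^2\le(\lambda-1)V_{t-1}(E).$$

By the triangle and Cauchy–Schwarz inequalities,

$$\sqrt{\omega_t}\,\|v_t\|\le\sqrt{\omega_t}\,\|v_t-Eu\|+\sqrt{\lambda-1}\,\sqrt{V_{t-1}(E)}\le\sqrt{\lambda Q}.$$

The choice of weights gives $\omega_t\|v_t\|^2=W_{t-1}/W_t$. Therefore

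$$Q\ge r:=\frac{W_{t-1}D_{t-1}}{W_tD_t}.$$

As $r\le1$, (A.3) implies

$$S_t-S_{t-1}\ge(\sqrt r-\delta_{t-1})_+^2\ge r-2\delta_{t-1}.$$

If $B_{t-1}=\hat B_{t-1}$, then (A.3) holds without $\delta_{t-1}$. ∎

**Proof of Theorem 1.** Fix $B\in\mathcal B$. Sum Lemma 1, using $S_m\ge0$, $2\sum_s\delta_s\le\delta$ and (A.2):

$$\sum_{s=m+1}^t\frac{W_{s-1}D_{s-1}}{W_sD_s}\le\delta+S_t\le\delta+\sum_{s\le t}\rho_s(B)^2.$$

The product of the terms on the left telescopes. The AM–GM inequality therefore gives

$$\frac{W_mD_m}{W_tD_t}\le\left(\frac{\delta+\sum_{s\le t}\rho_s(B)^2}{t-m}\right)^{t-m}. \tag{A.4}$$

Next we bound the determinant. For $T\in\mathcal T$, (A.1) and (1) give

$$V_t(T)\le\sum_{s\le t}\frac{\|T(y_s-y^*)\|^2}{\|v_s\|^2}\le4t\|B_*^{-1}\|^2\|T\|^2.$$

This holds wherever the queries lie, which is why their step lengths need no control.

By (4), and because the arithmetic mean minimizes the unweighted sum of squares, $V_m(T)\ge\sigma^2\|T\|^2/\Gamma^2$. Thus $V_t\le t\chi^2V_m$ on $\mathcal T$, and $D_t/D_m\le(t\chi^2)^\nu$. Since $W_m\ge\Gamma^{-2}$, (A.4) yields

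$$M_t^2\le t\,\Gamma^2(t\chi^2)^\nu\left(\frac{\delta+\sum_{s\le t}\rho_s(B)^2}{t-m}\right)^{t-m}. \tag{A.5}$$

For $B=B_*$, the last factor is at most

$$\rho^{2(t-m)}\Big(1+\frac{m+\delta/\rho^2}{t-m}\Big)^{t-m}\le e^{m+\delta/\rho^2}\rho^{2(t-m)}.$$

This proves the bound on $M_t$.

Finally, Cauchy–Schwarz gives

$$\frac1{W_t}\sum_{s\le t}w_s\|v_s\|=\frac1{W_t}\sum_{s\le t}\sqrt{w_s}\le M_t. \tag{A.6}$$

So $\min_s\|v_s\|\le M_t$ and $\|\bar v_t\|\le M_t$. With (1), we also get $\|B_*(\bar y_t-y^*)\|\le2M_t$. The bound on $y_{t+1}$ follows from the update rule. ∎

**Proof of Corollary 1.** The fitted slope is $H_tI$, where

$$H_t=\frac{\sum_{i,j\le t}w_iw_j\langle v_i-v_j,\,y_i-y_j\rangle}{\sum_{i,j\le t}w_iw_j\|y_i-y_j\|^2}\ge\mu.$$

No perturbation occurs, so (A.4) holds with $\delta=0$.

Use $I$ as the basis of $\mathcal T$. Then $W_2D_2=w_1w_2\|y_2-y_1\|^2$. Also $D_t\le t/\mu^2$, because $\|y_s-y^*\|\le\|v_s\|/\mu$. With $\rho=(L-\mu)/(L+\mu)$, we obtain

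$$M_t\le\frac{e\,\|v_1\|\|v_2\|}{\mu\|y_2-y_1\|}\,t\rho^{t-2}.$$

By (A.6), $\|y_{t+1}-y^*\|\le\|\bar y_t-y^*\|+\|\bar v_t\|/\mu\le2M_t/\mu$. ∎

**Proof of Proposition 1.** For the first claim, take $\mathcal B=\{HI\}$ and $m=1$. Then $\bar v_t-H(\bar y_t-y^*)=-H(y_{t+1}-y^*)$. Lemma 1 and (A.2) give

$$W_tH^2\|y_{t+1}-y^*\|^2+\sum_{s=2}^t\frac{W_{s-1}}{W_s}\le t\rho^2.$$

The $t$ terms on the left have product $H^2\|y_{t+1}-y^*\|^2/\|v_1\|^2$. By AM–GM, this product is at most $\rho^{2t}$.

For the second claim, let $\beta_t=HW_t/w_t\ge H$. Then $y_{t+1}=(1-\mu/\beta_t)y_t$, so the iterates are positive and decreasing, and $\bar y_t\ge y_t$. Moreover,

$$\beta_{t+1}=H+\beta_t(1-\mu/\beta_t)^2=\beta_t+H-2\mu+\mu^2/\beta_t.$$

This first gives $\beta_t\ge(H-2\mu)t$, and then $\beta_t=(H-2\mu)t+\mathcal O(\log t)$. Summing $\log(1-\mu/\beta_t)$ yields $\log y_t=-\frac{\mu}{H-2\mu}\log t+\mathcal O(1)$. ∎

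## B The lower bound

We use a resisting oracle (Nemirovski & Yudin, 1983). As in Guille-Escuret et al. (2022), each answer reveals one new orthogonal direction. The additional idea is to hide a small linear system behind the error permitted in a large one. The small system can then be seen only along directions in which the large one has been learned.

**Proof of Theorem 2.** Write $y=(p,q)\in\mathbb R^\nu\times\mathbb R^{d-\nu}$ and $z=(1,p)\in\mathbb R^{\nu+1}$. We construct an affine map

$$R(y)=(Az,\;Cz+Kq)=B_*(y-y^*).$$

Set

$$a=1-\rho^2,\qquad\Lambda=2\sqrt t/\rho,\qquad b=a(1+2/\Lambda^2).$$

Then $1-b\ge\rho^2(1-\frac1{2t})$, so $(1-b)^t\ge\rho^{2t}/2$.

*Step 1: how $A$ will be chosen.* Suppose that orthonormal vectors $u_1,\dots,u_\nu\in\mathbb R^{\nu+1}$ are given. Let $n=(n_0,n')$ be a unit normal to their span, with $n_0\ge0$. Put $p^*=n'/\|n'\|$, or $p^*=0$ if $n'=0$, and let $z^*=(1,p^*)$. Then

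$$\|z^*\|^2\le2,\qquad\langle z^*,n\rangle=n_0+\|n'\|\ge1.$$

For $z\in\mathbb R^{\nu+1}$, define

$$\Pi z=z-\frac{\langle z,n\rangle}{\langle z^*,n\rangle}z^*,\qquad Az=\big(\langle u_i,\Pi z\rangle\big)_{i\le\nu}.$$

The map $\Pi$ projects onto the span of the $u_i$ along $z^*$, so $\|Az\|=\|\Pi z\|$ and $Az^*=0$. We need three further properties.

- We have $\|\Pi n\|^2=\|z^*\|^2/\langle z^*,n\rangle^2-1\le1$. Splitting a vector into its components along $n$ and orthogonal to $n$ gives $\|A\|\le\sqrt2$.
- We have $\|A(0,p)\|\ge\operatorname{dist}((0,p),\mathbb Rz^*)\ge\|p\|/\sqrt2$.
- On $\operatorname{span}(u_1,\dots,u_j)$, the map $A$ is an isometry that does not depend on the later $u_i$.

*Step 2: the answers.* We may assume that the queries are distinct. The oracle keeps a subspace $U\subset\mathbb R^{\nu+1}$, initially $\{0\}$, and a matrix $\Sigma_s$, initially $\Sigma_0=K^2I$. At the query $y_s=(p_s,q_s)$, put

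$$z=(1,p_s),\qquad\ell=(z^\top\Sigma_{s-1}z)^{1/2}.$$

The oracle first applies an *enlargement rule*. If $\dim U<\nu$ and $\ell<\Lambda\operatorname{dist}(z,U)$, it adds $z$ to $U$ and obtains the next $u_i$ by Gram–Schmidt. As soon as $\dim U=\nu$, it fixes $A$ by Step 1.

Let $z'=z$ if $A$ is now fixed. Otherwise let $z'$ be the orthogonal projection of $z$ onto the current $U$. In both cases $Az'$ is already determined, and $\|z-z'\|\le\ell/\Lambda$.

The oracle chooses a unit vector $\xi_s\in\mathbb R^{d-\nu}$ orthogonal to $q_s,\xi_1,\dots,\xi_{s-1}$. It sets

$$c_s=\sqrt b\,\Sigma_{s-1}z/\ell,\qquad\Sigma_s=\Sigma_{s-1}-c_sc_s^\top,$$

and answers

$$v_s=\Big(Az',\;\;Kq_s+\sum_{i<s}\langle c_i,z\rangle\xi_i+\frac{\sqrt b\,\ell}{a}\,\xi_s\Big).$$

Since $c_s^\top\Sigma_{s-1}^{-1}c_s=b<1$, each $\Sigma_s$ is positive definite, and

$$\det\Sigma_t=K^{2(\nu+1)}(1-b)^t\ge K^{2(\nu+1)}\rho^{2t}/2. \tag{B.1}$$

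*Step 3: completing the instance.* Let the output be $\hat y=(\hat p,\hat q)$. Apply the enlargement rule once more, to $\hat z=(1,\hat p)$ with the matrix $\Sigma_t$. From now on, $U$ denotes the resulting subspace. If $\dim U<\nu$, extend its basis arbitrarily in order to define $A$.

Choose a matrix $Z$ with $\nu+1$ orthonormal columns, all orthogonal to $\hat q,\xi_1,\dots,\xi_t$. This is possible because $d-\nu\ge t+\nu+2$. Set

$$C=\sum_{s\le t}\xi_sc_s^\top+Z\Sigma_t^{1/2},\qquad\text{so that}\qquad C^\top C=K^2I.$$

The map $R$ vanishes at $y^*=(p^*,-Cz^*/K)$, and $\|y^*\|^2\le3$. Its linear part $B_*$ lies in $\mathcal B_{\nu,K}$ and satisfies

$$\|B_*y\|^2\le2\|p\|^2+K^2(\|p\|+\|q\|)^2\le4K^2\|y\|^2.$$

If $B_*y=(r_1,r_2)$, then $\|p\|\le\sqrt2\|r_1\|$ and $\|q\|\le\|r_2\|+\|p\|$. Hence $\|B_*^{-1}\|\le\sqrt5$.

*Step 4: the answers are admissible.* In the notation of query $s$, the vector

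$$\zeta=Cz-\sum_{i<s}\langle c_i,z\rangle\xi_i$$

satisfies $\|\zeta\|=\ell$ and $\langle\zeta,\xi_s\rangle=\sqrt b\,\ell$. Also

$$R(y_s)-v_s=\Big(A(z-z'),\;\zeta-\frac{\sqrt b\,\ell}{a}\xi_s\Big).$$

Using $1+2/\Lambda^2=b/a$, we get

$$\|R(y_s)-v_s\|^2\le\frac{2\ell^2}{\Lambda^2}+\ell^2-\frac{2b\ell^2}{a}+\frac{b\ell^2}{a^2}=\rho^2\,\frac{b\ell^2}{a^2}\le\rho^2\|v_s\|^2.$$

The last inequality holds because the component of $v_s$ along $(0,\xi_s)$ is $\sqrt b\,\ell/a$.

By the equivalence with (2), we can write $v_s=(R(y_s)+\|R(y_s)\|\theta_s)/a$ with $\|\theta_s\|\le\rho$. Using bump functions with disjoint supports, choose a continuous map $\theta$ with $\theta(y_s)=\theta_s$ and $\|\theta\|\le\rho$ everywhere. Then

$$G=(R+\|R\|\theta)/a$$

belongs to $\mathcal P$ and reproduces all the answers.

*Step 5: the output has a large residual.* Let $h=\operatorname{dist}(\hat z,U)$ and $\hat\ell=(\hat z^\top\Sigma_t\hat z)^{1/2}$. By the choice of $Z$,

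$$\|R(\hat y)\|\ge\max\{\|A\hat z\|,\hat\ell\}.$$

There are three cases.

- Suppose that $h\le1/3$. Since $\|\hat z\|\ge1$ and $A$ is isometric on $U$, we have $\|A\hat z\|\ge\sqrt{1-h^2}-\sqrt2h>1/3$.
- Suppose that $h>1/3$ and $\dim U<\nu$. Then $\hat z$ failed the enlargement test, so $\hat\ell\ge\Lambda h>1/3$.
- Suppose that $h>1/3$ and $\dim U=\nu$. Let $z_1,\dots,z_\nu$ be the added vectors, and let $h_i$ be the distance from $z_i$ to the span of its predecessors. The matrices $\Sigma_s$ decrease, so $z_i^\top\Sigma_tz_i\le\Lambda^2h_i^2$. Hadamard's inequality for the $\Sigma_t$-Gram matrix of $z_1,\dots,z_\nu,\hat z$ gives
$$\det\Sigma_t\,(h_1\cdots h_\nu h)^2\le\hat\ell^{\,2}\prod_{i\le\nu}\Lambda^2h_i^2.$$
By (B.1), $\hat\ell\ge K^{\nu+1}\rho^t/(3\sqrt2\,\Lambda^\nu)$.

Finally, $\|G(\hat y)\|\ge\|R(\hat y)\|/2$ by (1), and $6\sqrt2<9$. ∎

**Proof of Corollary 2.** Run Algorithm 1 on $\mathcal B_{\nu,K}$, starting from the origin and the first $\nu$ coordinate vectors. Take $\mathcal T$ to be the row vectors supported on the first $\nu$ coordinates. Then (4) holds with $\sigma^2=1/(\nu+1)$, and (1) gives $\Gamma\le6K/(1-\rho)$. By Theorem 1,

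$$\min_{s\le t}\|v_s\|=\mathcal O_{\nu,\rho}\big(K^{\nu+1}t^{(\nu+1)/2}\rho^t\big),$$

uniformly in $d$. So $X/\log(1/\rho)+\mathcal O_{\nu,\rho}(\log X)$ queries suffice.

Conversely, since $\epsilon<1/9$, Theorem 2 shows that any sufficient number $t$ of queries satisfies

$$t\log(1/\rho)+\tfrac\nu2\log t\ge X-\mathcal O_{\nu,\rho}(1).$$

Hence $t\ge X/\log(1/\rho)-\mathcal O_{\nu,\rho}(\log X)$. ∎

## C Last iterate convergence

**Proof of Theorem 3.** Letting $y\to y^*$ in (1) gives $\|Ju\|\ge\|B_*u\|/2$ for all $u$, so $J$ is invertible.

The inverses $B_t^{-1}$ are bounded, so Theorem 1 gives $\|y_{t+1}-y^*\|=\mathcal O(M_t)\to0$. Differentiability and (1) then yield

$$y_s-y^*=J^{-1}v_s+o(\|v_s\|).$$

For each $B\in\mathcal B$, it follows that $\limsup_s\rho_s(B)\le\|I-BJ^{-1}\|$. The same bound holds for the root mean square of $\rho_1(B),\dots,\rho_t(B)$.

Taking $2t$-th roots in (A.5) gives $\limsup_tM_t^{1/t}\le\|I-BJ^{-1}\|$. The result follows by taking the infimum over $B$. ∎
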